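# A DEGREE CRITERION FOR THE CONVERGENCE OF A DIFFERENTIABLE PENALTY METHOD FOR IMPLICIT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Li and Yang proposed a differentiable penalty equation, with parameter $\rho$ and power $p$, for implicit complementarity problems. They stated the error estimate $\mathcal O(\rho^{p/\xi})$ for its roots under uniform $\xi$-$P$ assumptions. We give conditions for the convergence of all roots that are necessary as well as sufficient. For affine data with a nonempty bounded solution set and $p>1$, all roots converge if and only if the matrix pair has the row $\mathcal W_0$-property. For small $\rho$ the worst error is then zero or exactly of order $\rho^p$, and otherwise it is at least $c/\rho$. For nonlinear data that have a bounded solution set, are coherently oriented outside a ball, and satisfy a regularity and a growth condition, all roots converge if and only if two Brouwer degrees agree. No monotonicity or $P$-property is required on bounded sets. In the convergent case, a Lipschitz error bound yields two-sided estimates with constants independent of $p$.

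**Key words.** implicit complementarity problems, lower-order penalty method, convergence rate, Brouwer degree, row $\mathcal W_0$-property

**AMS subject classifications.** 90C33, 65K15, 47H11

## 1. Introduction

Given continuously differentiable maps $H,F:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for a vector $x$ such that
$$H(x)\le 0,\quad F(x)\le 0,\quad \langle H(x),F(x)\rangle=0. \tag{1.1}$$
The choice $H(x)=x$ gives the nonlinear complementarity problem (NCP), and an NCP with affine $F$ is a linear complementarity problem (LCP). We refer to [4] for the general theory.

Power penalty methods have been analyzed for the LCP [16], for $\xi$-monotone NCPs [6], and for discrete HJB equations with $M$-matrices [18]. For bounded NCPs, a higher rate is obtained in [17] under strong monotonicity and Lipschitz continuity. Tian, Hu and Yang [14] gave a differentiable, box-constrained variant for NCPs with uniform $\xi$-$P$-functions. Tian, Li and Yang [15] then treated (1.1) through the unconstrained system
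$$\mathcal G(x,\rho):=\rho H(x)\circ F(x)+[H(x)]_+^{1+\frac1p}+[F(x)]_+^{1+\frac1p}=0, \tag{1.2}$$
where $\rho>0$ and $p\ge1$. Every solution of (1.1) is a root of (1.2), but there are usually other roots, so an error estimate has to cover all of them. The main theorem of [15], Theorem 2.8, states that every root is within $\mathcal O(\rho^{p/\xi})$ of the solution when $H$ and $F$ are uniform $\xi$-$P$-functions, $\xi\in(1,2]$. As stated, it needs a further hypothesis linking $H$ and $F$ (Example 2.1). This hypothesis can be taken to be a joint $P$-condition, which holds automatically for the NCP.

The conditions in these works are sufficient ones, and we know of no converse. If the roots are known to be bounded, a rate follows readily from error bounds such as those in [7, 10, 12]. The main difficulty is therefore to decide when they are bounded. We prove the following, using terms defined in Section 2.

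- Suppose that the solution set is bounded, that $(H,F)$ is coherent outside a ball, and that some representative $\Phi_J$ is regular and $p$-dominant. Then all roots converge **if and only if** $\Phi_J$ and the natural residual have the same degree (Theorems 2.8 and 2.9). Under a Lipschitz error bound, the rate is given by the two-sided estimate (2.7).
- If every representative is regular and $p$-dominant, then all roots converge **if and only if** the pair is coherent (Theorem 2.10).
- For affine data with a nonempty bounded solution set and $p>1$, all roots converge **if and only if** the row $\mathcal W_0$-property holds (Theorem 3.3). No nondegeneracy is assumed. For an LCP with such a solution set, the $P_0$-property is thus necessary for convergence on each individual instance.

Under the hypotheses of [15] and the joint condition, the exponent $p/\xi$ improves to $p$, which is optimal unless the penalty is exact (Corollary 2.11). All results concern the roots of (1.2), not other stationary points of $\|\mathcal G\|^2$.

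The idea is to write the root set as a union of zero sets of finitely many maps. On a fixed ball these maps are close to the natural residual, but near infinity they can imitate any dominant representative. A mismatch of degrees therefore forces a distant root. For sufficiency we adapt to the exterior of a ball two tools from the theory of $P_0$-functions: the coercivity argument of Facchinei and Kanzow [3], and the degree arguments of Facchinei [2] and of Gowda and Sznajder [5].

Section 2 contains the nonlinear theory and Section 3 the affine theory. Section 4 gives examples that delimit the hypotheses.

**Notation.** Let $\mathcal I=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and all balls are open and centered at the origin. Products $\circ$, powers, maxima and minima of vectors are componentwise. Put
$$r(x)=\max\{H(x),F(x)\},\qquad m(x)=\min\{H(x),F(x)\},\qquad s(x)=\|m(x)\|_\infty .$$
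The solution set of (1.1) is $S=r^{-1}(0)$, and the root set of (1.2) is $S_\rho\supset S$. When $S$ is nonempty and bounded, we write
$$E(\rho)=\sup_{x\in S_\rho}\operatorname{dist}(x,S),\qquad \sigma_-=\min_S s,\qquad \sigma_+=\max_S s .$$
The dependence of $S_\rho$ and $E$ on $p$ is suppressed. We write $\deg(f,\Omega)$ for the Brouwer degree of $f$ on $\Omega$ at $0$, and use its standard properties [4, Section 2.1]. If $f^{-1}(0)$ is bounded, $\deg f$ is the degree on any ball containing it.

## 2. Convergence of the Penalty Method

A continuous map $f$ is *proper* if $\|f(x)\|\to\infty$ as $\|x\|\to\infty$.

**Definition 2.1.** For $J\subset\mathcal I$, the *representative* $\Phi_J$ has components $F_i$ for $i\in J$ and $H_i$ for $i\notin J$.

- $\Phi_J$ is *regular* if it is proper and $\det\nabla\Phi_J$ is everywhere positive, or everywhere negative, outside some ball.
- $\Phi_J$ is *$p$-dominant* if it is proper and $\|H(x)-F(x)\|=o(\|\Phi_J(x)\|^p)$ as $\|x\|\to\infty$.
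- $(H,F)$ is *coherent* if there is $\varepsilon\in\{-1,1\}$ such that $\varepsilon\det\nabla\Phi_J\ge0$ outside some ball, for all $J$.

A regular representative has nonzero degree, with the sign of its Jacobian determinant at infinity. To see this, compute the degree at the value $\Phi_J(x_0)$ with $\|x_0\|$ large. For the NCP, $\Phi_\emptyset$ is the identity, and coherence means that $\nabla F$ is a $P_0$-matrix (all principal minors are nonnegative) outside a ball.

**Definition 2.2.** Let $S$ be bounded. *All roots converge* if $S\ne\emptyset$ and $E(\rho)\to0$ as $\rho\to0$. *Roots escape* if $\sup_{x\in S_\rho}\|x\|\to\infty$ as $\rho\to0$. An *error bound of order* $\theta\in(0,1]$ holds if, for some $\tau>0$,
$$\operatorname{dist}(x,S)\le\tau\|r(x)\|_\infty^\theta$$
in a neighborhood of $S$.

By enlarging $\tau$, such a bound extends to any compact set.

**Proposition 2.3** ([8, Section 5]). *Let $f$ be continuously differentiable on a product $Q$ of open intervals, and let $\nabla f$ be a $P_0$-matrix throughout $Q$. For distinct $y,z\in Q$ there is an index $j$ with $y_j\ne z_j$ and $(y_j-z_j)(f_j(y)-f_j(z))\ge0$.*

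Recall that $f$ is a uniform $\xi$-$P$-function if, for some $\alpha>0$ and all $x,y$,
$$\max_i\,(x_i-y_i)(f_i(x)-f_i(y))\ge\alpha\|x-y\|^\xi .$$
Imposing this on $H$ and $F$ separately does not give convergence.

**Example 2.1.** Let $p>1$ and
$$H(x)=(x_1+2x_2,\ -2x_1+x_2),\qquad F(x)=(x_1-2x_2,\ 2x_1+x_2).$$
Both maps are strongly monotone, hence uniform $2$-$P$-functions. The representatives are linear with determinants $5,5,-3,-3$, so $S=\{0\}$. Put
$$u=\big(3/(5\rho)^p\big)^{1/(p-1)},\qquad x^\rho=-u\,(1,2).$$
Then $H(x^\rho)=(-5u,0)$ and $F(x^\rho)=(3u,-4u)$. Since $3u=(5\rho u)^p$, the point $x^\rho$ solves (1.2), and $\|x^\rho\|\to\infty$ as $\rho\to0$.

The proof in [15] assumes that $(x,y)\mapsto(H(x)-y,F(x))$ is a uniform $\xi$-$P$-function. That inequality fails at any two distinct points with the same $x$. We use no result of [15] below.

### 2.1. The structure of the roots

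**Lemma 2.4.** *We have $\mathcal G_i(x,\rho)=0$ if and only if $m_i(x)\le0$ and $r_i(x)\in\{0,(\rho|m_i(x)|)^p\}$. In particular,*
$$\|r(x)\|_\infty\le(\rho s(x))^p\qquad\text{for all }x\in S_\rho. \tag{2.1}$$

*Proof.* If $r_i\le0$, then $\mathcal G_i=\rho r_im_i$, which vanishes exactly when $r_i=0$. If $r_i>0$ and $m_i\ge0$, then $\mathcal G_i>0$. If $r_i>0>m_i$, then $\mathcal G_i=r_i(r_i^{1/p}-\rho|m_i|)$. ∎

Let $\mathcal K$ be the set of maps $k(v)=(k_1(v_1),\dots,k_n(v_n))$ in which each $k_i$ is nondecreasing and $1$-Lipschitz, with $k_i(0)=0$. Define
$$N_k(x)=H(x)+k\big(F(x)-H(x)\big).$$
The $i$th component of $N_k$ lies between $H_i$ and $F_i$. The choice $k(v)=[v]_+$ gives $N_k=r$.

Let $h:[0,\infty)\to[0,\infty)$ be the inverse of $u\mapsto u+u^{1/p}/\rho$. It is increasing and $1$-Lipschitz, and
$$0\le h(t)\le(\rho t)^p,\qquad 0\le t-h(t)\le t^{1/p}/\rho. \tag{2.2}$$
For $\alpha,\beta\in\{0,1\}^n$, define a *branch map* $N$ by
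$$N_i=r_i-\alpha_i\,h([H_i-F_i]_+)-\beta_i\,h([F_i-H_i]_+).$$
It equals $N_k$ for $k_i(v)=[v]_+-\alpha_ih([-v]_+)-\beta_ih([v]_+)$, and this $k$ belongs to $\mathcal K$.

**Lemma 2.5.**

(a) *For a branch map, $N_i(x)=0$ implies $\mathcal G_i(x,\rho)=0$. Every root is a zero of some branch map. If all $\alpha_i=\beta_i=1$, then equality holds in (2.1) at each zero of $N$.*

(b) *Let $\Omega$ be a ball containing $S$. There is $\rho_\Omega>0$ such that, for all $\rho\le\rho_\Omega$ and $p\ge1$, every branch map is nonzero on $\partial\Omega$ and satisfies $\deg(N,\Omega)=\deg r$.*

(c) *For each $J$ there is a branch map $N^J$ such that*
$$|N^J_i-(\Phi_J)_i|\le\rho^{-1}|H_i-F_i|^{1/p}\qquad\text{for all }i.$$

*Proof.* (a) At each point, $N_i$ equals $r_i$ or $r_i-h(r_i-m_i)$. The second expression vanishes exactly when $r_i\ge0$ and $r_i^{1/p}/\rho=-m_i$. Lemma 2.4 now gives the first and third claims. Given a root, take $\alpha_i=\beta_i=0$ where $r_i=0$, and $\alpha_i=\beta_i=1$ elsewhere.

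(b) By (2.2), $\|N-r\|_\infty\le(\rho\|H-F\|_\infty)^p$. Choose $\rho_\Omega$ with
$$\rho_\Omega\max_{\partial\Omega}\|H-F\|_\infty<\min\Big\{1,\ \min_{\partial\Omega}\|r\|_\infty\Big\}.$$
Then $\|N-r\|_\infty<\|r\|_\infty$ on $\partial\Omega$.

(c) Take $(\alpha_i,\beta_i)=(1,0)$ for $i\in J$ and $(0,1)$ for $i\notin J$. With $t=|H_i-F_i|$, the difference $N_i^J-(\Phi_J)_i$ is either $0$ or $t-h(t)$. Apply (2.2). ∎

### 2.2. A degree inequality

Suppose that the pair is coherent and has a regular representative. Exchanging $H_i$ with $F_i$ changes neither $\mathcal G$, nor $r$, nor the collection of representatives. Replacing $x_1$ by $-x_1$ reverses the signs of all determinants and degrees. We may therefore normalize so that the regular representative is $H$ and, for some $R>0$,
$$H\text{ is proper},\qquad \det\nabla H(x)>0,\qquad \det\nabla\Phi_J(x)\ge0\qquad(\|x\|\ge R,\ J\subset\mathcal I). \tag{2.3}$$

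**Lemma 2.6.** *Assume (2.3). Let $k\in\mathcal K$, and let $\Omega$ be a ball of radius greater than $R$ such that $N_k\ne0$ on $\partial\Omega$. Then*
$$\deg(N_k,\Omega)\le\deg H,$$
*and the inequality is strict if $N_k$ has a zero outside $\Omega$. If the inequalities in (2.3) hold on all of $\mathbb R^n$ and $N_k$ has a zero in $\Omega$, then $\deg(N_k,\Omega)=\deg H=1$.*

*Proof.* For $\|x\|\ge R$, let $M(x)=\nabla F(x)\nabla H(x)^{-1}$. Its principal minor with index set $J$ equals $\det\nabla\Phi_J/\det\nabla H$, so $M(x)$ is a $P_0$-matrix. For $\eta>0$ and $l\in\mathcal K$, put
$$f_{l,\eta}=H+l(F+\eta H-H).$$

(I) We claim that, for fixed $\eta$,
$$\inf_{l\in\mathcal K}\|f_{l,\eta}(x)\|\to\infty\qquad\text{as }\|x\|\to\infty. \tag{2.4}$$
It suffices to verify this along a subsequence of an arbitrary sequence with $\|x^\nu\|\to\infty$. Let $y^\nu=H(x^\nu)$. Since $H$ is proper, we may assume that there are a nonempty set $U\subset\mathcal I$ and signs $\epsilon_i$ such that $\epsilon_iy_i^\nu\to+\infty$ for $i\in U$, while the other coordinates are bounded. Set
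$$\gamma=\max_{\|x\|\le R}\|H(x)\|_\infty,\qquad Q=\{y:\epsilon_iy_i>\gamma\ \text{ for all } i\in U\}.$$
Define $z^\nu\in Q$ by $z^\nu_i=\epsilon_i(\gamma+1)$ for $i\in U$ and $z_i^\nu=y_i^\nu$ otherwise.

The set $H^{-1}(Q)$ lies in $\{\|x\|>R\}$. Hence $H:H^{-1}(Q)\to Q$ is a proper local diffeomorphism, and therefore a covering map. As $Q$ is simply connected, for each large $\nu$ there is a $C^1$ right inverse $g_\nu$ of $H$ on $Q$ with $g_\nu(y^\nu)=x^\nu$. The points $w^\nu=g_\nu(z^\nu)$ are bounded, because $H(w^\nu)=z^\nu$ is bounded.

The Jacobian of $y\mapsto F(g_\nu(y))$ is the $P_0$-matrix $M(g_\nu(y))$. Proposition 2.3, applied to $y^\nu$ and $z^\nu$, gives $j\in U$ with
$$\epsilon_jF_j(x^\nu)\ge\epsilon_jF_j(w^\nu).$$
Along a further subsequence $j$ is fixed. Both $\epsilon_jH_j(x^\nu)$ and $\epsilon_j(F_j+\eta H_j)(x^\nu)$ then tend to $+\infty$. The $j$th component of every $f_{l,\eta}$ lies between $H_j$ and $F_j+\eta H_j$, which proves (2.4).

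Since $tl\in\mathcal K$ for $t\in[0,1]$, the homotopy $f_{tl,\eta}-tw$ and (2.4) give
$$\deg(f_{l,\eta}-w)=\deg H\qquad\text{for every }w\in\mathbb R^n. \tag{2.5}$$

(II) Mollify each $k_i$ and subtract its value at $0$. This produces smooth maps $l^\eta\in\mathcal K$ that tend uniformly to $k$ as $\eta\to0$. Then $f_\eta:=f_{l^\eta,\eta}$ is $C^1$ and tends to $N_k$ uniformly on bounded sets. For $\|x\|\ge R$,
$$\nabla f_\eta=\big(I-D+D(M+\eta I)\big)\nabla H,$$
where $D$ is diagonal with entries $d_i\in[0,1]$. Multilinearity in the rows gives
$$\det\big(I-D+D(M+\eta I)\big)=\sum_{J\subset\mathcal I}\ \prod_{i\in J}d_i\prod_{i\notin J}(1-d_i)\,\det(M+\eta I)_{JJ}.$$
The weights are nonnegative and sum to one, and all principal minors of $M+\eta I$ are positive. Thus $\det\nabla f_\eta>0$ for $\|x\|\ge R$.

(III) Let $w_\eta\to0$. For small $\eta$, the map $f_\eta-w_\eta$ is nonzero on $\partial\Omega$ and has degree $\deg(N_k,\Omega)$ on $\Omega$. By (2.4) and (II), it has a finite number $\mu$ of zeros outside $\Omega$, each of index $+1$. Additivity and (2.5) give
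$$\deg H=\deg(N_k,\Omega)+\mu. \tag{2.6}$$
Taking $w_\eta=0$ proves the inequality. If $N_k(z)=0$ with $z\notin\Omega$, take $w_\eta=f_\eta(z)$. Then $\mu\ge1$, and the inequality is strict.

Finally, suppose that the inequalities in (2.3) hold everywhere. Then $H$ is a diffeomorphism by Hadamard's theorem, so $\deg H=1$. Also $\det\nabla f_\eta>0$ everywhere. If $z\in\Omega$ is a zero of $N_k$, the choice $w_\eta=f_\eta(z)$ gives $\deg(N_k,\Omega)\ge1$, and (2.6) forces equality. ∎

**Lemma 2.7.** *Let $(H,F)$ be coherent and let $\Phi_J$ be regular. Then $\deg r=\deg\Phi_J$ in each of the following cases:*

(a) *$r$ is proper;*

(b) *$S$ is nonempty and bounded, and the sign conditions defining coherence and the regularity of $\Phi_J$ hold on all of $\mathbb R^n$.*

*Proof.* Normalize as in (2.3). Case (b) is the last claim of Lemma 2.6 with $N_k=r$.

For (a), take a ball $\Omega$ of radius greater than $R$ that contains $H^{-1}(0)$, and let $\lambda=\max_{\overline\Omega}\|F-H\|_\infty$. With $k_i(v)=[v-\lambda]_+$, we have $(N_k)_i=\max\{H_i,F_i-\lambda\}$. Hence $N_k=H$ on $\overline\Omega$, and $\deg(N_k,\Omega)=\deg H$. By Lemma 2.6, $N_k$ has no zero outside $\Omega$, so $\deg N_k=\deg H$. Since $r$ is proper and $\|N_k-r\|_\infty\le\lambda$, we also have $\deg N_k=\deg r$. ∎

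### 2.3. Convergence and its converse

**Theorem 2.8.** *Assume that $(H,F)$ is coherent, that $S$ is bounded, and that $\deg r=\deg\Phi_J$ for some regular $\Phi_J$. Then $S\ne\emptyset$, and the following hold for all $p\ge1$ and $0<\rho\le\rho_0$, with positive constants $\rho_0,\bar\sigma,c,C$ independent of $p$ and $\rho$.*

(a) *The sets $S_\rho$ lie in one ball, and $E(\rho)\to0$ as $\rho\to0$, uniformly in $p$.*

(b) *Under an error bound of order $\theta$, we have $E(\rho)\le C(\bar\sigma\rho)^{p\theta}$.*

(c) *Under an error bound of order $1$,*
$$c\,(\sigma_-\rho)^p\le E(\rho)\le C\,(\sigma_+\rho)^p. \tag{2.7}$$

*Proof.* Normalize as in (2.3). Since $\deg r=\deg H\ne0$, the set $S$ is nonempty. Take a ball $\Omega\supset S$ of radius greater than $R$. For $\rho\le\rho_\Omega$, Lemma 2.5(b) shows that every branch map has degree $\deg H$ on $\Omega$. By Lemma 2.6 it has no zero outside $\Omega$. Lemma 2.5(a) then gives $S_\rho\subset\Omega$.

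Let $\bar\sigma=1+\max_{\overline\Omega}s$, and require $\bar\sigma\rho_0\le\frac12$. By (2.1),
$$\|r(x)\|_\infty\le(\bar\sigma\rho)^p\le\bar\sigma\rho\qquad\text{for }x\in S_\rho .$$
Compactness of $\overline\Omega$ gives (a), and the error bound on $\overline\Omega$ gives (b).

For (c), write $E=E(\rho)$. Let $\tau$ be the error bound constant on $\overline\Omega$, and let $L>0$ be a Lipschitz constant there for both $s$ and $\|r\|_\infty$. Since $p2^{1-p}\le2$,
$$pE\le\tau p(\bar\sigma\rho)^p\le2\tau\bar\sigma\rho. \tag{2.8}$$
Every root satisfies $\sigma_--LE\le s(x)\le\sigma_++LE$. Hence (2.1) gives
$$E\le\tau\rho^p(\sigma_++LE)^p .$$
If $\sigma_+>0$, the right side is at most $\tau e^{pLE/\sigma_+}(\sigma_+\rho)^p$. By (2.8), this is at most $2\tau(\sigma_+\rho)^p$ for small $\rho_0$. If $\sigma_+=0$, then $E\le\tau(\rho LE)^p\le\tau\rho LE$ for small $\rho_0$, which forces $E=0$ once $\tau\rho_0L<1$.

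For the lower bound, assume $\sigma_->0$. The branch map with all $\alpha_i=\beta_i=1$ has nonzero degree on $\Omega$, so it has a zero $x$. By Lemma 2.5(a), Bernoulli's inequality and (2.8), for small $\rho_0$,
$$LE\ge\|r(x)\|_\infty=(\rho s(x))^p\ge\Big(1-\frac{pLE}{\sigma_-}\Big)(\sigma_-\rho)^p\ge\tfrac12(\sigma_-\rho)^p. \qquad ∎$$

If the solution is unique, then $\sigma_-=\sigma_+$. In that case (2.7) determines the error up to a constant factor, both as $\rho\to0$ and as $p\to\infty$ with a small $\rho$ fixed.

**Theorem 2.9.** *Let $S$ be bounded. If $\Phi_J$ is $p$-dominant and $\deg r\ne\deg\Phi_J$, then roots escape. Consequently, if $(H,F)$ is coherent and $\Phi_J$ is regular and $p$-dominant, then*
$$\text{all roots converge}\iff\deg r=\deg\Phi_J .$$

*Proof.* Let $\Omega\supset S$ be any ball, and fix $\rho\le\rho_\Omega$. Then $\deg(N^J,\Omega)=\deg r$ by Lemma 2.5(b). By Lemma 2.5(c) and $p$-dominance,
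$$\|N^J-\Phi_J\|_\infty\le\rho^{-1}\|H-F\|_\infty^{1/p}<\|\Phi_J\|_\infty$$
on all sufficiently large spheres. The degree of $N^J$ on a large ball is therefore $\deg\Phi_J$. The two degrees differ, so $N^J$ has a zero outside $\Omega$, and this zero is a root. As $\Omega$ is arbitrary, roots escape. The equivalence follows by combining this with Theorem 2.8. ∎

For instance, take $p>1$ and an NCP with $S$ bounded, $F(x)=o(\|x\|^p)$, and $\nabla F$ a $P_0$-matrix outside a ball. Then all roots converge exactly when $\deg r=1$.

When every representative is regular, no degree has to be computed.

**Theorem 2.10.** *Assume that every representative is regular.*

(a) *If $(H,F)$ is coherent, then $S$ is bounded and all conclusions of Theorem 2.8 hold.*

(b) *If $(H,F)$ is not coherent and every representative is $p$-dominant, then roots escape.*

(c) *Suppose that there are $c_0,C_0,R>0$ such that $c_0\|x\|\le\|\Phi_J(x)\|_\infty\le C_0\|x\|$ for all $J$ and all $\|x\|\ge R$. If $p>1$ and $(H,F)$ is not coherent, then $\sup_{S_\rho}\|x\|$ is exactly of order $\rho^{-p/(p-1)}$ as $\rho\to0$. If $p=1$, the roots stay bounded as $\rho\to0$, whether or not the pair is coherent.*

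*Proof.* At each point, $r$ coincides with some representative. Hence $r$ is proper and $S$ is bounded. Part (a) follows from Lemma 2.7(a) and Theorem 2.8. In (b), two representatives have degrees of opposite signs. One of these degrees differs from $\deg r$, and Theorem 2.9 applies.

For (c), let $x$ be a root with $\|x\|\ge R$. Both $r(x)$ and $m(x)$ are values of representatives, so (2.1) gives
$$c_0\|x\|\le(\rho C_0\|x\|)^p. \tag{2.9}$$
For $p=1$ this is impossible when $\rho<c_0/C_0$.

For $p>1$, every representative is $p$-dominant, so in the incoherent case such roots exist for all small $\rho$ by (b). Inequality (2.9) bounds their norms below by a multiple of $\rho^{-p/(p-1)}$. For the upper bound, choose $J$ so that $(\Phi_J)_i(x)=m_i(x)$ where $r_i(x)>0$, and $(\Phi_J)_i(x)=r_i(x)=0$ elsewhere. Lemma 2.4 gives
$$c_0\|x\|\le\|\Phi_J(x)\|_\infty\le\rho^{-1}\|r(x)\|_\infty^{1/p}\le\rho^{-1}(C_0\|x\|)^{1/p}.$$
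Thus $\|x\|$ is at most a multiple of $\rho^{-p/(p-1)}$. ∎

Part (a) of the next corollary recovers and sharpens the estimate of [15] as $\rho\to0$, under a joint condition of the kind used in [7].

**Corollary 2.11.**

(a) *Let $\xi\in(1,2]$, let $H$ be a uniform $\xi$-$P$-function, and let $x^*\in S$. Suppose that, for some $\alpha>0$ and all $x,y$,*
$$\max_i\,(H_i(x)-H_i(y))(F_i(x)-F_i(y))\ge\alpha\|x-y\|^\xi. \tag{2.10}$$
*Then $S=\{x^*\}$, and (2.7) holds with $\sigma_-=\sigma_+=\|H(x^*)+F(x^*)\|_\infty$.*

(b) *Let $(H,F)$ be coherent, with every representative regular. For almost every $(u,v)\in\mathbb R^{2n}$, the problem with data $(H-u,F-v)$ satisfies (2.7) with $\sigma_->0$.*

*Proof.* We first record a sufficient condition for an error bound of order $1$ when $S$ is compact: $\nabla\Phi_J(x^*)$ is nonsingular whenever $x^*\in S$ and $\Phi_J(x^*)=0$. Indeed, for $x$ near $x^*$, the value $r(x)$ equals $\Phi_J(x)$ for one of these $J$. Hence $\|r(x)\|_\infty\ge c\|x-x^*\|$ for some $c>0$.

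(a) For two solutions, every product in (2.10) is nonpositive, so $S=\{x^*\}$. The map $H$ is proper, because $\|H(x)-H(0)\|\ge\alpha'\|x\|^{\xi-1}$ for some $\alpha'>0$. Put $y=x+td$ in (2.10) with $\|d\|=1$, divide by $t^2$, and let $t\downarrow0$. This gives
$$\max_i\,(\nabla H(x)d)_i(\nabla F(x)d)_i\ge\alpha .$$
Therefore $(I-D)\nabla H(x)+D\nabla F(x)$ is nonsingular for every $x$ and every diagonal $D$ with entries in $[0,1]$. By connectedness, all $\det\nabla\Phi_J(x)$ have the same strict sign. Lemma 2.7(b) and Theorem 2.8(c) now apply.

(b) Regularity and coherence are unaffected by the shift. By Sard's theorem, for almost every $(u,v)$, zero is a regular value of every shifted representative. The range of $(H,F):\mathbb R^n\to\mathbb R^{2n}$ has measure zero, so almost every $(u,v)$ also lies outside it. The first fact gives an error bound of order $1$, and the second gives $\sigma_->0$. Apply Theorem 2.10(a). ∎

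For real analytic data, Łojasiewicz's inequality [1] supplies some $\theta>0$ in Theorem 2.8(b). For polynomial data, explicit exponents are given in [10].

## 3. Affine Problems

In this section $H(x)=Ax+a$ and $F(x)=Bx+b$, and $C_J=\nabla\Phi_J$. Representatives may be singular. Following [13], we say that $(A,B)$ has the *row $\mathcal W_0$-property* if the numbers $\det C_J$ are all nonnegative or all nonpositive, and are not all zero. For $A=I$, this says that $B$ is a $P_0$-matrix. We need two classical results.

**Proposition 3.1** (Robinson [12]). *If $r$ is piecewise affine and $S=r^{-1}(0)\ne\emptyset$, then there are $\epsilon,\tau>0$ such that $\operatorname{dist}(x,S)\le\tau\|r(x)\|_\infty$ whenever $\|r(x)\|_\infty\le\epsilon$.*

**Proposition 3.2** (Rado [11], in the form of Perfect [9]). *Let $X_1,\dots,X_n$ be finite sets of vectors. The largest size of a linearly independent family obtained by choosing at most one vector from each $X_i$ is*
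$$\min_{T\subset\mathcal I}\Big(\operatorname{rank}\bigcup_{i\in T}X_i+n-|T|\Big).$$

**Theorem 3.3.** *Let $p>1$, and let $S$ be nonempty and bounded. Exactly one of the following holds.*

(a) *$(A,B)$ has the row $\mathcal W_0$-property, and $H(x^*)=F(x^*)=0$ for some $x^*$. Then $S_\rho=S=\{x^*\}$ for all small $\rho$.*

(b) *$(A,B)$ has the row $\mathcal W_0$-property, and there is no such $x^*$. Then (2.7) holds with $\sigma_->0$, so $E(\rho)$ is exactly of order $\rho^p$.*

(c) *$(A,B)$ does not have the row $\mathcal W_0$-property. Then there is $c>0$ such that $E(\rho)\ge c/\rho$ for all small $\rho$.*

*Proof.* Suppose first that the row $\mathcal W_0$-property holds. The pair is coherent, and a nonsingular representative is regular, with all sign conditions valid on $\mathbb R^n$. Lemma 2.7(b), Proposition 3.1 and Theorem 2.8 give (2.7). If $H(x^*)=F(x^*)=0$, then $S$ is a cone with vertex $x^*$. Being bounded, it equals $\{x^*\}$, so $\sigma_+=0$ and $E(\rho)=0$. If there is no such point, then $\sigma_->0$ by compactness. This proves (a) and (b).

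If the property fails, there are two cases.

(I) *Two of the numbers $\det C_J$ have opposite signs.* The corresponding representatives have degrees $1$ and $-1$, and they are $p$-dominant because $p>1$. By Theorem 2.9, roots escape. Take $\epsilon,\tau$ from Proposition 3.1. For every small $\rho$ there is a root $x$ with $\operatorname{dist}(x,S)>\tau\epsilon$, and hence $\|r(x)\|_\infty>\epsilon$. If $L$ is a global Lipschitz constant of $s$, then (2.1) gives
$$\epsilon^{1/p}<\rho s(x)\le\rho\big(\sigma_++L\operatorname{dist}(x,S)\big).$$
This proves (c) in the present case.

(II) *Every $C_J$ is singular.* We show that $S_\rho$ is unbounded for every $\rho>0$. Let $X_i$ consist of the $i$th rows of $A$ and $B$. Take an independent family of largest size $q$ as in Proposition 3.2, so that $q<n$, and let $T$ attain the minimum. Write $t=n-|T|$, and let $U$ be the span of $\bigcup_{i\in T}X_i$. Then $q=\dim U+t$.

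The family contains at most $\dim U$ vectors with indices in $T$, and at most $t$ with indices outside $T$. Both bounds must be attained. Thus the first group is a basis of $U$, and the second contains one row for each $i\notin T$ and is independent modulo $U$.

Let $P$ be the $t\times n$ matrix formed by the second group, and let $V=U^\perp$. Then $P$ maps $V$ onto $\mathbb R^t$, and $\dim V=n-q+t>t$. Choose a subspace $W\subset V$ on which $P$ is a bijection onto $\mathbb R^t$, and a nonzero $w\in V$ with $Pw=0$. Choose $J$ so that the rows of $C_J$ with indices outside $T$ are those of $P$.

Fix $x^*\in S$, $\rho>0$ and $\lambda\in\mathbb R$. By Lemma 2.5(c), the continuous map
$$z\in W\ \longmapsto\ \big(N^J_i(x^*+\lambda w+z)\big)_{i\notin T}$$
has the form $Pz+\mathcal O((1+\|z\|)^{1/p})$. Since $p>1$, it has degree $\pm1$ on a large ball of $W$, and hence a zero $z_\lambda$. (If $t=0$, take $z_\lambda=0$.)

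At $x_\lambda=x^*+\lambda w+z_\lambda$, the components $\mathcal G_i$ with $i\notin T$ vanish by Lemma 2.5(a). Those with $i\in T$ also vanish, because $H_i$ and $F_i$ are constant on $x^*+V$. Thus $x_\lambda\in S_\rho$. Since $w\notin W$,
$$\|x_\lambda-x^*\|\ge|\lambda|\operatorname{dist}(w,W)\to\infty\qquad\text{as }|\lambda|\to\infty .$$
Therefore $E(\rho)=\infty$. ∎

Every root is a global minimizer of the least-squares function $\frac12\|\mathcal G(\cdot,\rho)\|^2$ used in [15]. In case (c), even exact global minimization can therefore return points whose norms tend to infinity.

## 4. Examples

The first example lies outside the $P_0$ theory. The other three show that the degree, growth and boundedness hypotheses cannot simply be omitted.

**Example 4.1.** Let $H(x)=x$ and $F(x)=(x+1)(x+2)(x+3)$ on $\mathbb R$. Here $F$ is not a $P_0$-function, and $S=\{-1,-2,-3\}$ is disconnected. Both representatives are regular, the pair is coherent, and the zeros of $F$ are simple. Theorem 2.10(a) gives $c\rho^p\le E(\rho)\le C(3\rho)^p$.

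**Example 4.2.** Let $H(x)=x$ and $F(x)=1-2[1-(x+2)^2]_+^2$. The pair is coherent, $H$ is regular, and $S$ consists of two points. However, $r$ is positive near both $+\infty$ and $-\infty$, so $\deg r=0\ne\deg H$. In agreement with Theorem 2.9, the point $x=-1/\rho$ is a root for every $\rho\le1/3$.

**Example 4.3.** Let $H(x)=e^x+x-1$ and $F(x)=H(-x)$. Both representatives are regular, and the pair is not coherent. For $x>0$ we have $H(x)>e^x-1$ and $-2x\le F(x)<0$. Since $(2x)^p/(e^x-1)$ is bounded on $(0,\infty)$, Lemma 2.4 excludes positive roots when $p$ is fixed and $\rho$ is small. By symmetry, $S_\rho=S=\{0\}$. Thus $p$-dominance is needed in Theorem 2.10(b).

**Example 4.4.** Let $H(x)=x$ and $F(x)=(2x_2,x_1)$ on $\mathbb R^2$. The matrix of $F$ is not a $P_0$-matrix, and $S$ is the union of the two nonpositive half-axes. By Lemma 2.4, a root outside $S$ must have $x_1x_2<0$. If $x_1<0<x_2$, it requires $2x_2=(\rho|x_1|)^p=x_2$. If $x_2<0<x_1$, it requires $(2\rho|x_2|)^p=x_1=(\rho|x_2|)^p$. Both are impossible, so $S_\rho=S$. Thus Theorem 3.3(c) does not extend to unbounded solution sets.
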